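\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\hQ}{\widehat{Q}}\newcommand{\hV}{\widehat{V}}

\title{Short Proofs for Regularized Graphon Mean-Field Games}
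\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the theorems of
\citet{zhang} on regularized Graphon Mean-Field Games (GMFGs). First, we prove
that a $\lambda$-regularized GMFG with compact state space, finite action space
and continuous data has a Nash Equilibrium (NE) for every $\lambda\ge0$. For
$\lambda>0$ the NE comes from a fixed point of one explicit continuous map, and
one scalar inequality carries the conclusion to $\lambda=0$. No set-valued map,
closed-graph argument or value iteration is needed. Second, we prove the
convergence rates of policy mirror descent in weakly monotone GMFGs, with exact
and with estimated action-value functions, from a single one-step inequality.
Estimation errors are never propagated along the horizon, and the bounds are
explicit and slightly sharper than the original ones.
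\end{abstract}

\section{Introduction}
A Mean-Field Game (MFG) makes a large population tractable by letting each agent
respond to the distribution of the others \citep{huang,lasry}. A Graphon
Mean-Field Game (GMFG) also allows different agents to weigh the population
differently \citep{parise}. For GMFGs with entropy regularization of strength
$\lambda$, \citet{zhang} obtained two results. Their existence theorem provides a
Nash Equilibrium (NE) for all $\lambda\ge0$ under continuity assumptions alone.
Their learning theorems show that policy mirror descent approaches the NE of a
monotone game at rate $\tilde O(T^{-1/2})$, up to an estimation error.

In this paper, we reprove both results, with the existence theorem as the main
target. Each original proof has one expensive part. For existence, it is the
closed graph of a best-response correspondence. Optimality is expressed through
the conditional law of the action given the state, and conditional laws behave
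badly under weak limits. For learning, it is the comparison between estimated and
true action-value functions, which has to be carried backward in time and then
from one player to another.

To remove the first difficulty, we never take a limit of conditional laws. At a
positive temperature the best response is a continuous softmax function, and
multiplying a measure by a continuous function respects weak convergence.
Schauder's theorem then applies directly. As the temperature vanishes, we track
optimality only through the average suboptimality of the actions played, which is
the integral of a continuous function. To remove the second difficulty, we analyze
the update in terms of the estimate that it actually uses. The true action-value
function then drops out of the argument.

\underline{\textbf{Main Contributions:}} We first prove existence for regularized
GMFGs and MFGs by one argument (Appendix~\ref{app:exist}). Besides basic measure
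theory, it uses Schauder's theorem and a two-line continuity lemma. The policy
obtained is optimal for every player, with no exceptional null set. An example
shows that continuity in the aggregate has to be understood in the weak topology.
We then prove the two learning theorems (Appendices~\ref{app:opt}
and~\ref{app:est}) and remove the factor $\log^2T$ from the optimization error.
Table~\ref{tab} compares the existence proofs, and Appendix~\ref{app:table} lists
the steps that are no longer needed.

\begin{table}[t]
\centering\footnotesize
\caption{Comparison of existence proofs for discrete-time MFGs and GMFGs}
\label{tab}
\setlength\tabcolsep{4pt}
\begin{tabular}{lccccc}
\toprule
 & Graphon & States & Regularity & $\lambda$ & Fixed point theorem\\
\midrule
\citet{saldi} & No & Polish & Continuous & $0$ & Kakutani\\
\citet{cui21} & No & Finite & Continuous & $>0$ & Brouwer\\
\citet{cui22} & Yes & Finite & Lipschitz & $0$ & Kakutani, by reduction\\
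\citet{amini} & Yes & Finite & Lipschitz, concave & $0$ & Schauder\\
\citet{zhang} & Yes & Compact & Continuous & $\ge0$ & Kakutani, by reduction\\
\textbf{This paper} & Yes & Compact & Continuous & $\ge0$ & Schauder\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}
The standard existence proof in discrete time applies Kakutani's theorem to flows
of state-action measures \citep{jovanovic,saldi}. We take from it the space of
flows and the one-step forward map. Treating the label of a player as part of her
state is also known; see \citet{cui22}, \citet{lacker} and \citet{zhou}, the last
two of which allow discontinuous graphons in unregularized games. Another line of
work uses single-valued responses. \citet{mckelvey} apply Brouwer's theorem to
softmax responses in finite games and recover NEs at zero temperature.
\citet{gomes}, \citet{cui21} and \citet{hofer} apply Brouwer's theorem to
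finite-state MFGs, and \citet{amini} apply Schauder's theorem to finite-state
GMFGs with strongly concave payoffs. Vanishing entropy regularization has yielded
existence theorems for time-inconsistent problems \citep{bhwz,yuyuan,bwyz}. None
of these devices is ours. Our observation is that, once they are combined on
label-state-action measures with the temperature as an extra variable, joint
continuity is the only thing left to verify.

For learning under monotonicity, \citet{perolat} studied mirror descent in
continuous time, and \citet{zhang} derived the discrete-time recursion for the KL
divergence that we also use. \citet{dong} obtained a last-iterate rate $O(1/T)$
from such a recursion. \citet{isobe} obtained a geometric rate for finite MFGs
with Lipschitz rewards, exploiting as we do the fact that regularization keeps the
iterates well behaved. Other algorithms are analyzed by \citet{aydin} and
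\citet{guillou}. Our tools come from single-agent reinforcement learning: the
advantage form of the update \citep{agarwal}, value differences with Bellman
residuals \citep{cai,shani,xie}, and the variance bound for least squares
\citep{chen}.

\textbf{Notation} We write $[N]=\{1,\dots,N\}$. For a compact metric space $Y$,
the sets $\cM(Y)$ of finite nonnegative Borel measures and $\Delta(Y)$ of
probability measures carry the weak topology, and $\|\cdot\|_1$ is the total
variation norm. All functions, policies and families of measures are jointly Borel
in their arguments. The measure $m(\dd x)\pi(a|x)$ is denoted by $m\otimes\pi$.
For $p\in\Delta(\cA)$ with $\cA$ finite,
$R(p)=\sum_ap(a)\log p(a)\in[-\log|\cA|,0]$.

\section{Preliminaries}
\subsection{Graphon Mean-Field Games}
A GMFG has players $\alpha\in\cI=[0,1]$, a state space $\cS$, a finite action
space $\cA$, a horizon $H$ and an initial law $\mu_1\in\Delta(\cS)$. For each
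$h\in[H]$ it has a symmetric graphon $W_h:\cI^2\to[0,1]$, a reward
$r_h(s,a,z)\in[0,1]$ and a kernel $P_h(\cdot|s,a,z)\in\Delta(\cS)$, where
$z\in\cM(\cS)$. A distribution flow $\mu^\cI=(\mu_h^\alpha)$ gives player $\alpha$
the \emph{aggregates}
\begin{equation}\label{eq:agg}
z_h^\alpha=z_h^\alpha(\mu^\cI)
=\int_\cI W_h(\alpha,\alpha')\,\mu_h^{\alpha'}\,\dd\alpha'.
\end{equation}
A policy $\sigma$ consists of maps $\sigma_h:\cS\to\Delta(\cA)$. Given $\alpha$
and $\mu^\cI$, the expectation $\E^\sigma$ refers to $s_1\sim\mu_1$,
$a_h\sim\sigma_h(\cdot|s_h)$ and $s_{h+1}\sim P_h(\cdot|s_h,a_h,z_h^\alpha)$.
Inside $\E^\sigma$, the $h$-th summand is evaluated at $(s_h,a_h,z_h^\alpha)$. The
cumulative reward is
\[
J^{\lambda,\alpha}(\sigma,\mu^\cI)
=\E^\sigma\sum_{h=1}^H\big[r_h-\lambda\log\sigma_h\big].
\]
A profile $\pi^\cI=(\pi^\alpha)_{\alpha\in\cI}$ \emph{induces} $\mu^\cI$ if
$\mu_h^\alpha$ is the law of $s_h$ under $\E^{\pi^\alpha}$ for all $\alpha$ and
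$h$. This determines $\mu^\cI$ recursively in $h$.

\begin{definition}
A pair $(\pi^{*,\cI},\mu^{*,\cI})$ is an NE of the $\lambda$-regularized GMFG if
(i) $\pi^{*,\alpha}$ maximizes $J^{\lambda,\alpha}(\cdot,\mu^{*,\cI})$ for almost
every $\alpha$, and (ii) $\pi^{*,\cI}$ induces $\mu^{*,\cI}$.
\end{definition}

One identity will serve for both existence and learning. Let $v_1,\dots,v_H$ be
bounded functions on $\cS$, let $v_{H+1}=0$, and write
$P_hv=\int v(s')P_h(\dd s'|\cdot)$. Since
$\E^\sigma[P_hv_{h+1}]=\E^\sigma[v_{h+1}(s_{h+1})]$, telescoping gives
\begin{equation}\label{eq:tel}
J^{\lambda,\alpha}(\sigma,\mu^\cI)=\int v_1\,\dd\mu_1
+\E^\sigma\sum_{h=1}^H\big[r_h+P_hv_{h+1}-v_h-\lambda\log\sigma_h\big].
\end{equation}

\subsection{Mean-Field Games}
An MFG and its NEs are defined in the same way, with $\cI$ replaced by a single
point of mass one and with $W_h=1$. There is then one policy, and the aggregate is
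the state distribution $\mu_h$. Accordingly, $r_h$ and $P_h$ need only be defined
for $z\in\Delta(\cS)$.

\section{Existence of NEs in Regularized GMFGs and MFGs}
We work under the three assumptions of \citet[Theorem 4.4]{zhang}.

\begin{assumption}\label{as:1}
$\cS$ is a compact metric space and $\cA$ is finite.
\end{assumption}
\begin{assumption}\label{as:2}
Each $W_h$ is continuous.
\end{assumption}
\begin{assumption}\label{as:3}
For each $h$, both $r_h(s,a,z)\in[0,1]$ and $P_h(\cdot|s,a,z)\in\Delta(\cS)$
depend continuously on $(s,a,z)$.
\end{assumption}

\begin{theorem}\label{thm:exist}
Let Assumptions~\ref{as:1}--\ref{as:3} hold and let $\lambda\ge0$. Then the
$\lambda$-regularized GMFG has an NE in which $\pi^{*,\alpha}$ is optimal for
every $\alpha\in\cI$. If $\lambda>0$, then $\pi_h^{*,\alpha}(a|s)$ can also be
taken continuous in $(\alpha,s)$.
\end{theorem}

The proof starts from a guess $\nu_h$ for the joint law of label, state and action
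at each time. We move each $\nu_h$ one step forward, and draw a new action from
the softmax best response to $\nu$. This map is continuous, and its fixed points
are NEs. At temperature $\tau$ the softmax loses at most $\tau\log|\cA|$ on
average against the best action. Hence a limit of fixed points as $\tau\to0$
charges only optimal actions. The same argument covers MFGs.

\begin{theorem}\label{thm:mfg}
Let an MFG satisfy Assumptions~\ref{as:1} and~\ref{as:3}, with $z$ ranging over
$\Delta(\cS)$. Then its $\lambda$-regularized version has an NE for each
$\lambda\ge0$.
\end{theorem}

The continuity assumption of \citet{zhang} does not name the topology on the
argument $z$, and their proofs use both weak and total variation convergence. The
two agree when $\cS$ is finite. In general, only the weak topology gives a true
statement, as Appendix~\ref{app:tv} shows.

\begin{proposition}\label{prop:tv}
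If Assumption~\ref{as:3} is required only along sequences $z_n\to z$ in total
variation, then Theorems~\ref{thm:exist} and~\ref{thm:mfg} fail for every
$\lambda\ge0$.
\end{proposition}

\section{Learning an NE of Monotone GMFGs}
As in \citet{zhang}, we now take $\lambda>0$ and kernels $P_h$ that do not depend
on $z$. We fix any NE $(\pi^{*,\cI},\mu^{*,\cI})$; its uniqueness will not be
used. Put $B=H(1+\lambda\log|\cA|)$.

\subsection{Monotone GMFGs}
\begin{definition}
A GMFG is \emph{weakly monotone} if, for each $h$ and all families
$\rho^\cI,\tilde\rho^\cI$ in $\Delta(\cS\times\cA)$ whose state marginals have the
aggregates $z_h^\alpha,\tilde z_h^\alpha$,
\[
\int_\cI\int\big[r_h(s,a,z_h^\alpha)-r_h(s,a,\tilde z_h^\alpha)\big]
(\rho^\alpha-\tilde\rho^\alpha)(\dd s,\dd a)\,\dd\alpha\le0.
\]
\end{definition}
Let $\pi^\cI$ induce $\mu^\cI$. The law of a trajectory no longer depends on the
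flow, so
\[
J^{\lambda,\alpha}(\sigma,\mu^\cI)-J^{\lambda,\alpha}(\sigma,\mu^{*,\cI})
=\E^\sigma\sum_h\big[r_h(s_h,a_h,z_h^\alpha(\mu^\cI))
-r_h(s_h,a_h,z_h^\alpha(\mu^{*,\cI}))\big].
\]
By monotonicity, the integral of this over $\alpha$ is at least as large for
$\sigma=\pi^{*,\alpha}$ as for $\sigma=\pi^\alpha$. Rearranging,
\begin{equation}\label{eq:minty}
\begin{split}
&\int_\cI\big[J^{\lambda,\alpha}(\pi^{*,\alpha},\mu^\cI)
-J^{\lambda,\alpha}(\pi^\alpha,\mu^\cI)\big]\dd\alpha\\
&\qquad\ge\int_\cI\big[J^{\lambda,\alpha}(\pi^{*,\alpha},\mu^{*,\cI})
-J^{\lambda,\alpha}(\pi^\alpha,\mu^{*,\cI})\big]\dd\alpha\ge0.
\end{split}
\end{equation}

\subsection{The Policy Mirror Descent Algorithm}
\begin{algo}[MonoGMFG-PMD of \citealp{zhang}]\label{alg:pmd}
Let $\pi_1^\cI$ be uniform. In round $t$, let $\mu_t^\cI$ be the flow induced by
$\pi_t^\cI$, obtain functions $\hQ_{t,h}^\alpha:\cS\times\cA\to[0,B]$, and set
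\[
\hat\pi_{t+1,h}^\alpha(\cdot|s)\propto
\pi_{t,h}^\alpha(\cdot|s)^{1-\lambda\eta}e^{\eta\hQ_{t,h}^\alpha(s,\cdot)},
\qquad
\pi_{t+1,h}^\alpha=(1-\beta)\hat\pi_{t+1,h}^\alpha+\beta\,\Unif(\cA).
\]
\end{algo}
Throughout, $0<\eta\le1/\lambda$ and $0\le\beta<1$. With
$\hV_{t,H+1}^\alpha=0$, define the values and the Bellman residuals
\begin{align}
\hV_{t,h}^\alpha(s)&=\big\langle\hQ_{t,h}^\alpha(s,\cdot),
\pi_{t,h}^\alpha(\cdot|s)\big\rangle-\lambda R\big(\pi_{t,h}^\alpha(\cdot|s)\big),
\label{eq:vhat}\\
e_{t,h}^\alpha&=r_h\big(\cdot,\cdot,z_h^\alpha(\mu_t^\cI)\big)
+P_h\hV_{t,h+1}^\alpha-\hQ_{t,h}^\alpha.\label{eq:res}
\end{align}
The \emph{action-value functions} of $\pi_t^\alpha$ against $\mu_t^\cI$ are the
solution of the backward recursion $e_{t,h}^\alpha=0$, and they take values in
$[0,B]$. We measure the error of
$\bar\pi^\cI=\frac1T\sum_{t=1}^T\pi_t^\cI$ by
\[
D(\pi^\cI)=\int_\cI\sum_{h=1}^H\E_{s\sim\mu_h^{*,\alpha}}
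\KL\big(\pi_h^{*,\alpha}(\cdot|s)\,\|\,\pi_h^\alpha(\cdot|s)\big)\,\dd\alpha.
\]

\subsection{Analysis with an Estimation Oracle}
\begin{theorem}\label{thm:opt}
If the GMFG is weakly monotone and Algorithm~\ref{alg:pmd} uses the exact
action-value functions, then
\[
D(\bar\pi^\cI)\le\mathcal E_T:=\frac H\lambda
\bigg(\frac{\log|\cA|}{\eta T}+\frac{\eta B^2}2+\frac{\beta}{(1-\beta)\eta}\bigg).
\]
In particular, $D(\bar\pi^\cI)=O(T^{-1/2})$ when $\eta=\Theta(T^{-1/2})$ and
$\beta=O(T^{-1})$.
\end{theorem}
Here and below, implied constants depend on the game and on $\lambda$. The theorem
contains the rate $O(\lambda T^{-1/2}\log^2T)$ of \citet{zhang}, whose proof has
$B+\lambda\log(|\cA|/\beta)$ in place of $B$. It also allows $\beta=0$.

\subsection{Analysis with General Function Classes}
Let $\cF_h$ be a class of functions
$\cS\times\cA\to[0,(H-h+1)(1+\lambda\log|\cA|)]$.

\begin{algo}[Estimation procedure of \citealp{zhang}]\label{alg:est}
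In round $t$, each player $i/N$, $i\in[N]$, plays $K$ fresh independent episodes
against $\mu_t^\cI$ with a behavior policy $\pi_t^{\mathrm b,i}$. From her data
$(s_{k,h},a_{k,h},r_{k,h})$ she computes, for $h=H,\dots,1$,
\[
\hQ_{t,h}^{i/N}\in\operatorname*{argmin}_{f\in\cF_h}\sum_{k=1}^K
\big(f(s_{k,h},a_{k,h})-r_{k,h}-\hV_{t,h+1}^{i/N}(s_{k,h+1})\big)^2,
\]
with $\hV$ as in \eqref{eq:vhat}. Player $\alpha$ uses the estimates of player
$i/N$, where $i=\max\{1,\lceil N\alpha\rceil\}$.
\end{algo}

\begin{assumption}\label{as:comp}
For every profile $\pi^\cI$, with induced aggregates $z_h^\alpha$, and every
$\alpha$, we have $r_H(\cdot,\cdot,z_H^\alpha)\in\cF_H$. For $h<H$ and
$f\in\cF_{h+1}$ we also have $r_h(\cdot,\cdot,z_h^\alpha)+P_hv_f\in\cF_h$, where
$v_f(s)=\langle f(s,\cdot),\pi_{h+1}^\alpha(\cdot|s)\rangle
-\lambda R(\pi_{h+1}^\alpha(\cdot|s))$.
\end{assumption}
This is the completeness assumption of \citet{zhang}, together with the case
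$h=H$ of their realizability assumption. The next two assumptions are also theirs.

\begin{assumption}\label{as:lip}
Each $r_h$ is $L_r$-Lipschitz in $z$ for $\|\cdot\|_1$, and each $W_h$ is
$L_W$-Lipschitz in each variable.
\end{assumption}
\begin{assumption}\label{as:cov}
For all $t,i,h$ and every policy $\sigma$, we have
$\sigma_h\le C_1\pi_{t,h}^{\mathrm b,i}$, and the law of $s_h$ under $\sigma$ is
at most $C_2$ times its law under $\pi_t^{\mathrm b,i}$.
\end{assumption}

\begin{theorem}\label{thm:est}
Let the GMFG be weakly monotone and let Assumptions~\ref{as:comp}--\ref{as:cov}
hold. Let $\cN$ be the largest sup-norm covering number of the classes $\cF_h$ at
radius $5B/K$. For $\delta\in(0,1)$ put $\iota=\log(TNH\cN/\delta)$. With
probability at least $1-\delta$, the iterates of Algorithms~\ref{alg:pmd}
and~\ref{alg:est} satisfy
\[
D(\bar\pi^\cI)\le\mathcal E_T
+\frac{22HB}{\lambda}\sqrt{\frac{C_1C_2(1+\iota)}K}
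+\frac{2HL_rL_W}{\lambda N}.
\]
\end{theorem}
Since $B,C_1,C_2\ge1$, the step sizes of Theorem~\ref{thm:opt} give in particular
the bound of \citet{zhang}, namely
\[
O\bigg(\frac{\lambda\log^2T}{\sqrt T}
+\frac{C_1C_2H^{3/2}B^2\iota}{\lambda\sqrt K}+\frac{H\log T}N\bigg).
\]

\section{Conclusion}
We gave short proofs of the existence and learning theorems for regularized GMFGs.
Existence reduces to the joint continuity of a few explicit integrals. The
learning rates reduce to Hoeffding's lemma, the identity \eqref{eq:tel} and one
least-squares bound. We have not considered infinite action spaces or general
measurable graphons.

\clearpage
\appendix
\begin{center}
{\Large\bf Appendix for\\ ``Short Proofs for Regularized Graphon Mean-Field Games''}
\end{center}

\section{Explanations of Table~\ref{tab}}\label{app:table}
The row for \citet{cui21} refers to their regularized equilibria. In the row for
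\citet{amini}, `concave' means strong concavity in a real-valued action; they also
impose a smallness condition. `By reduction' means that the GMFG is converted into
an MFG, whose hypotheses are then checked. One could likewise treat mixed actions
as actions and invoke a general theorem such as that of \citet{saldi}, but this
only moves the closed-graph argument into the citation.

Beyond the reduction, the existence proof of \citet{zhang} has six auxiliary
propositions. They concern the Bellman operator, an optimality criterion, the
passage from fixed points to NEs, the closed graph, limits of sets of full measure,
and the stability of value functions. Here the second and third become
Step~4 of Appendix~\ref{app:exist}. The first and last are replaced by one backward
induction with Lemma~\ref{lem:cont}. The fourth and fifth are not needed for
$\lambda>0$, and are replaced by \eqref{eq:gap} for $\lambda=0$.

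For Theorem~\ref{thm:opt} the saving is modest, since we keep the recursion of
\citet{zhang} and \citet{dong} and only shorten its derivation. For
Theorem~\ref{thm:est}, the backward recursion for the estimation error and the
comparison of the value functions of different players both disappear.

\section{Proofs of Theorems~\ref{thm:exist} and~\ref{thm:mfg}}\label{app:exist}
We quote two textbook facts \citep[Theorem~15.11 and Corollary~17.56]{ab}. If $Y$
is a compact metric space, then $\Delta(Y)$ is compact and metrizable. A continuous
self-map of a nonempty compact convex subset of a Hausdorff locally convex space
has a fixed point (Schauder--Tychonoff).

For $q\in\mathbb R^\cA$ and $\tau\ge0$, let
\begin{equation}\label{eq:L}
L_\tau(q)=\max_{p\in\Delta(\cA)}\big\{\langle p,q\rangle-\tau R(p)\big\}.
\end{equation}
This is Lipschitz in $(\tau,q)$ because $R$ is bounded, and $L_0(q)=\max_aq(a)$.
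For $\tau>0$ and $p_q\propto e^{q/\tau}$, the objective equals
$\tau\log\sum_ae^{q(a)/\tau}-\tau\KL(p\|p_q)$. So the maximizer is
$p_q=e^{(q-L_\tau(q))/\tau}$.

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
The proof has four steps.
\begin{itemize}\itemsep0pt
\item We attach forward laws and value functions to an arbitrary flow $\nu$.
\item We find a self-consistent flow at each positive temperature.
\item We pass to temperature zero.
\item We check that a self-consistent flow gives an NE.
\end{itemize}

\textbf{Step 1: Forward laws and value functions.}

Let $\cX=\cI\times\cS$, with points $x=(\alpha,s)$, and let
$\Xi=\Delta(\cX\times\cA)^H$. This is a compact metrizable convex subset of the
locally convex space $(C(\cX\times\cA)^*)^H$ with the weak-$*$ topology. For
$\nu\in\Xi$, $\varphi\in C(\cS)$ and $f\in C(\cX)$, define
\begin{align}
\int\varphi\,\dd z_h^{\alpha,\nu}
&=\int W_h(\alpha,\alpha')\varphi(s)\,\nu_h(\dd\alpha',\dd s,\dd a),\label{eq:z}\\
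(P_h^\nu f)(x,a)&=\int f(\alpha,s')\,P_h(\dd s'|s,a,z_h^{\alpha,\nu}).
\end{align}
Define the forward laws $m_h^\nu\in\Delta(\cX)$ by
\begin{equation}\label{eq:m}
m_1^\nu=\dd\alpha\,\mu_1(\dd s),\qquad
\int f\,\dd m_{h+1}^\nu=\int P_h^\nu f\,\dd\nu_h.
\end{equation}
For $\tau\in[0,\lambda+1]$, set $V_{H+1}^{\nu,\tau}=0$ and
\begin{equation}\label{eq:Q}
Q_h^{\nu,\tau}(x,a)=r_h(s,a,z_h^{\alpha,\nu})+(P_h^\nu V_{h+1}^{\nu,\tau})(x,a),
\qquad V_h^{\nu,\tau}(x)=L_\tau\big(Q_h^{\nu,\tau}(x,\cdot)\big).
\end{equation}
Read \eqref{eq:z}--\eqref{eq:Q} in order, the last for $h=H,\dots,1$. By
Assumptions~\ref{as:2} and~\ref{as:3}, each integral has a jointly continuous
integrand and a measure that depends continuously on the parameters. By
Lemma~\ref{lem:cont}, \emph{all the objects just defined are jointly continuous in
$(\nu,\tau,x,a)$}, including at $\tau=0$.

Call $\nu$ \emph{$\tau$-consistent} if there are Borel maps
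$\pi_h:\cX\to\Delta(\cA)$ such that, for all $h$ and $x$,
\begin{equation}\label{eq:cons}
\nu_h=m_h^\nu\otimes\pi_h
\quad\text{and}\quad
\pi_h(\cdot|x)\text{ attains the maximum in }
L_\tau\big(Q_h^{\nu,\tau}(x,\cdot)\big).
\end{equation}

\textbf{Step 2: A $\tau$-consistent flow for $\tau>0$.}

The maximizer in \eqref{eq:cons} is
$\pi_h^{\nu,\tau}=\exp\big((Q_h^{\nu,\tau}-V_h^{\nu,\tau})/\tau\big)$. Define
$\Phi:\Xi\to\Xi$ by
\[
\Phi(\nu)_h=m_h^\nu\otimes\pi_h^{\nu,\tau}.
\]
For $g\in C(\cX\times\cA)$, the integral
$\int g\,\dd\Phi(\nu)_h=\int\sum_ag(x,a)\pi_h^{\nu,\tau}(a|x)\,m_h^\nu(\dd x)$ is
continuous in $\nu$ by Lemma~\ref{lem:cont}. Thus $\Phi$ is continuous. It has a
fixed point, which is $\tau$-consistent.

\textbf{Step 3: A $0$-consistent flow.}

Let $\nu^n$ be a fixed point for $\tau=1/n$, and pass to a subsequence with
$\nu^n\to\nu$. The $\cX$-marginal of $\nu_h^n$ is $m_h^{\nu^n}$, so that of $\nu_h$
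is $m_h^\nu$. Since $V-Q=-\tau\log\pi$ in Step~2 and $-R\le\log|\cA|$,
\begin{equation}\label{eq:gap}
\int\big(V_h^{\nu^n,1/n}-Q_h^{\nu^n,1/n}\big)\,\dd\nu_h^n\le\frac{\log|\cA|}n.
\end{equation}
Lemma~\ref{lem:cont} gives $\int(V_h^{\nu,0}-Q_h^{\nu,0})\,\dd\nu_h\le0$ in the
limit. This integrand is nonnegative, so it vanishes $\nu_h$-almost everywhere.

Let $\pi_h(a|\cdot)$ be a Borel density of $\nu_h(\cdot\times\{a\})$ with respect
to $m_h^\nu$. Outside a Borel $m_h^\nu$-null set, $\pi_h(\cdot|x)$ is a probability
vector supported on the maximizers of $Q_h^{\nu,0}(x,\cdot)$. On that null set,
replace it by the point mass at the first maximizer in a fixed ordering of $\cA$.
Then \eqref{eq:cons} holds with $\tau=0$.

\textbf{Step 4: A $\lambda$-consistent flow gives an NE.}

Take $\nu$ and $\pi$ satisfying \eqref{eq:cons} with $\tau=\lambda$, and put
$\pi_h^\alpha(\cdot|s)=\pi_h(\cdot|\alpha,s)$. Let $\mu_h^\alpha$ be the law of
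$s_h$ when player $\alpha$ follows $\pi^\alpha$ against the aggregates
$z_1^{\alpha,\nu},\dots,z_H^{\alpha,\nu}$. We claim that
$m_h^\nu=\dd\alpha\,\mu_h^\alpha(\dd s)$. This holds for $h=1$. If it holds for
$h$, then
\[
\nu_h=\dd\alpha\,\mu_h^\alpha(\dd s)\,\pi_h^\alpha(a|s),
\]
and substituting in \eqref{eq:m} gives it for $h+1$. Substituting the same formula
in \eqref{eq:z} gives $z_h^{\alpha,\nu}=z_h^\alpha(\mu^\cI)$ for every $\alpha$.
Hence $\pi^\cI$ induces $\mu^\cI$.

Fix any $\alpha$ and apply \eqref{eq:tel} with
$v_h=V_h^{\nu,\lambda}(\alpha,\cdot)$. Given $s_h$, the $h$-th summand has
conditional mean
\[
\langle p,q\rangle-\lambda R(p)-L_\lambda(q),\qquad
p=\sigma_h(\cdot|s_h),\quad q=Q_h^{\nu,\lambda}(\alpha,s_h,\cdot).
\]
By \eqref{eq:L} this is at most zero for every $\sigma$, and by \eqref{eq:cons} it
is zero for $\sigma=\pi^\alpha$. So $\pi^\alpha$ maximizes
$J^{\lambda,\alpha}(\cdot,\mu^\cI)$. For $\lambda>0$, the policy of Step~2 is
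continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mfg}]
The proof above uses only that $\cI$ is a compact metric space with a probability
measure. Take $\cI$ to be a point and $W_h=1$. Then $z_h^{\alpha,\nu}$ is the state
marginal of $\nu_h$, so $r_h$ and $P_h$ are evaluated only at $z\in\Delta(\cS)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
We use the lemma of \citet{hoeffding}: if $Z$ has mean zero and takes values in an
interval of length $c$, then $\E e^{\eta Z}\le e^{\eta^2c^2/8}$. The following
proposition covers exact and estimated inputs together.

\begin{proposition}\label{prop:main}
In a weakly monotone GMFG, Algorithm~\ref{alg:pmd} with any $[0,B]$-valued inputs
satisfies $D(\bar\pi^\cI)\le\mathcal E_T+\lambda^{-1}\max_{t\le T}\varepsilon_t$,
where
\[
\varepsilon_t=\int_\cI\big(\E^{\pi^{*,\alpha}}-\E^{\pi_t^\alpha}\big)
\sum_{h=1}^He_{t,h}^\alpha\,\dd\alpha.
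\]
\end{proposition}
\begin{proof}
We omit $\alpha$ where possible. Write $D_t=D(\pi_t^\cI)$ and
\[
A_{t,h}=\hQ_{t,h}-\lambda\log\pi_{t,h}-\hV_{t,h},\qquad
G_t=\int_\cI\E^{\pi^{*,\alpha}}\sum_hA_{t,h}^\alpha\,\dd\alpha.
\]
By \eqref{eq:vhat}, $A_{t,h}(s,\cdot)$ has mean zero under $\pi_{t,h}(\cdot|s)$.
The update reads $\hat\pi_{t+1,h}\propto\pi_{t,h}e^{\eta A_{t,h}}$.

\textbf{Step 1: The divergence drops by nearly $\eta G_t$.}

All ratios $\pi_{t,h}(a|s)/\pi_{t,h}(a'|s)$ are at most $e^{B/\lambda}$. Indeed,
this holds for $t=1$, the exponential update preserves it because
$(1-\lambda\eta)B/\lambda+\eta B=B/\lambda$, and so does mixing with the uniform
law. Hence $A_{t,h}(s,\cdot)$ lies in an interval of length $2B$. Hoeffding's lemma
bounds the normalizing constant of the update by $e^{\eta^2B^2/2}$, so
\[
\log\frac{\pi_{t,h}}{\pi_{t+1,h}}\le-\eta A_{t,h}+\gamma,\qquad
\gamma=\frac{\eta^2B^2}2+\frac\beta{1-\beta},
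\]
where we used $-\log(1-\beta)\le\beta/(1-\beta)$. Applying
$\int_\cI\E^{\pi^{*,\alpha}}\sum_h$ yields $D_{t+1}-D_t\le-\eta G_t+H\gamma$.

\textbf{Step 2: $G_t\ge\lambda D_t-\varepsilon_t$.}

Use \eqref{eq:tel} with the flow $\mu_t^\cI$ and $v_h=\hV_{t,h}$. By
\eqref{eq:res}, its $h$-th summand is
$e_{t,h}+A_{t,h}-\lambda\log(\sigma_h/\pi_{t,h})$. For $\sigma=\pi_t^\alpha$ the
last two terms have mean zero. Subtracting this case from the case
$\sigma=\pi^{*,\alpha}$ gives
\[
\int_\cI\big[J^{\lambda,\alpha}(\pi^{*,\alpha},\mu_t^\cI)
-J^{\lambda,\alpha}(\pi_t^\alpha,\mu_t^\cI)\big]\dd\alpha
=\varepsilon_t+G_t-\lambda D_t,
\]
and the left side is nonnegative by \eqref{eq:minty}.

The two steps give
$\lambda\eta D_t\le D_t-D_{t+1}+H\gamma+\eta\varepsilon_t$. Sum over $t\le T$ and
use $D_1\le H\log|\cA|$ and $D_{T+1}\ge0$. The claim follows because
$D(\bar\pi^\cI)\le\frac1T\sum_tD_t$ by convexity.
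\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Exact action-value functions have zero residuals, so $\varepsilon_t=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}
\begin{proof}
By Proposition~\ref{prop:main}, it suffices to bound $\varepsilon_t$.

\textbf{Step 1: Residuals of the sampled players.}

Fix $t,i,h$ and condition on the earlier rounds. Let $\rho$ be the law of
$(s_h,a_h)$ under $\pi_t^{\mathrm b,i}$. Apply Lemma~\ref{lem:ls} with
$x=(s_h,a_h)$, $y=s_{h+1}$, $\cF=\cF_h$ and
\[
\cG=\big\{(x,y)\mapsto r_h\big(x,z_h^{i/N}(\mu_t^\cI)\big)+v_f(y):
f\in\cF_{h+1}\big\}.
\]
Here $v_f$ is formed with $\pi_t^{i/N}$, and for $h=H$ the class $\cG$ consists of
the reward alone. These functions take values in $[0,B]$. The map $f\mapsto v_f$ is
$1$-Lipschitz in the sup norm, so $\cG$ has a net of the required size.
Assumption~\ref{as:comp} puts the conditional means in $\cF_h$. We use the failure
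probability $\delta/(TNH)$ and a union bound. With probability at least $1-\delta$,
for all $t,i,h$,
\[
\|e_{t,h}^{i/N}\|_{L^2(\rho)}^2\le\frac{B^2(120+32\iota)}K
\le\frac{121B^2(1+\iota)}K.
\]

\textbf{Step 2: Residuals of all players.}

Let $\alpha$ use the estimates of $i/N$. The two players start from the same policy
and make the same updates, so they share $\pi_t$, $\hQ_t$ and $\hV_t$. Their
residuals differ only in the reward term, hence by at most $L_rL_W/N$, by
\eqref{eq:agg} and Assumption~\ref{as:lip}. Under any policy $\sigma$, the law of
$(s_h,a_h)$ is at most $C_1C_2\rho$ by Assumption~\ref{as:cov}. The Cauchy--Schwarz
inequality gives
\[
\E^\sigma|e_{t,h}^\alpha|\le11B\sqrt{\frac{C_1C_2(1+\iota)}K}+\frac{L_rL_W}N.
\]
Thus $\varepsilon_t$ is at most $2H$ times the right side, which proves the
theorem.
\end{proof}

\section{Proof of Proposition~\ref{prop:tv}}\label{app:tv}
\begin{proof}
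Take $H=3$, $\cA=\{0,1\}$, $W_h=1$, and $\cS=\{0,1\}\times[0,1]$ with states
$(b,u)$. Everyone starts at $(0,0)$. Put
\[
p(z)=\min\big\{1,z(\{b=1\})\big\},\qquad g(z)=\min\big\{1,z(\{u\le1/2\})\big\}.
\]
At time $1$, action $a$ leads to $(a,0)$. At time $2$, state $(b,u)$ moves to
$(b,p(z))$. The kernel $P_3$ is constant. The rewards are $r_1=r_2=0$ and
$r_3=b\,g(z)+(1-b)(1-g(z))$. Both $p$ and $g$ are Lipschitz for $\|\cdot\|_1$, so
the weakened assumption holds.

Suppose there is an NE, and let $p_*$ be the mass of players choosing action $1$ at
time $1$. At time $3$ everyone has $u=p_*$. Hence $g_*=g(z_3)$ is $1$ if
$p_*\le1/2$ and $0$ otherwise. A player earns $1$ if her first action equals $g_*$
and $0$ otherwise, and the entropy she can collect later does not depend on that
action. So an optimal policy first plays $g_*$ with probability
$e^{1/\lambda}/(1+e^{1/\lambda})>1/2$, or with probability $1$ if $\lambda=0$. Thus
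$g_*=1$ forces $p_*>1/2$, and $g_*=0$ forces $p_*<1/2$. Both are contradictions.
The same data define an MFG with no NE.
\end{proof}

\section{Supporting Lemmas}
\begin{lemma}\label{lem:cont}
Let $\Theta$ and $Y$ be compact metric spaces, let $f\in C(\Theta\times Y)$, and
let $\theta\mapsto m_\theta\in\Delta(Y)$ be continuous. Then
$F(\theta)=\int f(\theta,y)\,m_\theta(\dd y)$ is continuous.
\end{lemma}
\begin{proof}
We have
$|F(\theta')-F(\theta)|\le\|f(\theta',\cdot)-f(\theta,\cdot)\|_\infty
+|\int f(\theta,\cdot)\,\dd(m_{\theta'}-m_\theta)|$. As $\theta'\to\theta$, the
first term vanishes by uniform continuity and the second by weak convergence.
\end{proof}

\begin{lemma}\label{lem:ls}
Let $(x_k,y_k)_{k\le K}$ be independent copies of $(x,y)$. Let $\cF$ and $\cG$ be
classes of $[0,B]$-valued functions of $x$ and of $(x,y)$ respectively, each with a
sup-norm net of radius $\kappa=5B/K$ and size at most $\cN$. Suppose that
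$\bar g=\E[g\,|\,x]$, computed with a fixed conditional law of $y$, lies in $\cF$
for all $g\in\cG$. With probability at least $1-\delta$, for all $g\in\cG$ and all
minimizers $f\in\cF$ of $\sum_k(f(x_k)-g(x_k,y_k))^2$,
\[
\E(f-\bar g)^2\le\frac{B^2}K\Big(120+16\log\frac{\cN^2}\delta\Big).
\]
\end{lemma}
\begin{proof}
For fixed $[0,B]$-valued $f$ and $g$, let
\[
\ell=(f-g)^2-(\bar g-g)^2=(f-\bar g)(f+\bar g-2g),
\]
and let $\hat\ell$ be its sample mean. Then $\E\ell=\E(f-\bar g)^2$,
$|\ell|\le B^2$ and $\E\ell^2\le4B^2\E\ell$. Put $c=1/(8B^2)$. Since
$e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E e^{-c\ell}\le1-c\,\E\ell/2\le e^{-c\,\E\ell/2}.
\]
By independence and Markov's inequality, except with probability $\delta/\cN^2$,
\[
\E\ell\le2\hat\ell+\frac{16B^2}K\log\frac{\cN^2}\delta.
\]
Take a union bound over pairs from the two nets, clipped to $[0,B]$. Moving $f$ and
$g$ by at most $\kappa$ changes $\ell$ by at most $8B\kappa$. So the inequality
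holds on all of $\cF\times\cG$ after adding $24B\kappa=120B^2/K$ on the right.
Finally, $\hat\ell\le0$ when $f$ is a minimizer, because $\bar g\in\cF$.
\end{proof}

\end{document}
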